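# Adaptive Hamiltonian Monte Carlo Samplers on Unbounded State Spaces: A Sharp Ergodicity Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we study when Hamiltonian Monte Carlo tuned by Bayesian optimization remains ergodic without being confined to a compact set. We consider targets with a Lipschitz gradient for which a single leapfrog step is stable, and measure their difficulty by the exponent $\kappa$ of a weak Poincaré inequality. For $\kappa<1$ the sampler converges in total variation at rate $n^{-1/2}$ and obeys a strong law of large numbers. This holds under every tuning rule and needs no drift condition. For every $\kappa>1$ we construct a smooth target on which the Bayesian optimization rule itself drives the sampler to infinity with positive probability. We also show that, for $\kappa<1$ and in the absence of ties, this rule changes its parameters only finitely often, which yields a central limit theorem.

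## 1. Introduction

Hamiltonian Monte Carlo (HMC) (Duane et al., 1987) performs well only when its step size and number of leapfrog steps suit the target. Wang, Mohamed and de Freitas (2013) proposed an adaptive sampler, AHMC, which learns these parameters by Bayesian optimization and revises them in round $i$ with probability of order $i^{-1/2}$. They proved that AHMC is ergodic when the parameter set is finite and the chain is confined to a compact set. The unconfined sampler was left open.

Two lines of work bear on this question. The first treats HMC with fixed parameters. Livingstone et al. (2019) and Durmus et al. (2020) prove geometric ergodicity through drift conditions, for gradients that point inwards at infinity. Brofos et al. (2023) transfer geometric ergodicity from a Langevin component to a mixture of kernels.

The second line treats general adaptive samplers. The kernels are typically assumed to share a drift condition (Atchadé & Fort, 2010; 2012; Chimisov et al., 2018; Brown & Rosenthal, 2024) or a Wasserstein contraction (Hofstadler & Rudolf, 2026). Alternatively, adaptation is disabled outside a compact set (Craiu et al., 2015), or the chain is assumed to be bounded in probability (Chotard, 2026). These results give sufficient conditions, and they do not decide whether AHMC can fail.

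Our approach starts from a functional inequality for the target. After describing the samplers in sections 2 and 3, we establish the following:

- Adaptive HMC on $\mathbb R^d$ is ergodic, with an explicit rate, whenever $\kappa<1$. The step size, number of steps and mass matrix may be tuned by any rule over a compact set (section 4).
- If no two parameters have the same objective value, AHMC almost surely settles on one parameter and satisfies a central limit theorem (section 4).
- The assumptions hold for all log-concave targets with a Lipschitz gradient, up to the leapfrog stability limit. They also hold for smooth bounded perturbations of $\exp(-|x|^\nu)$ with $2/3<\nu\le1$, at all step sizes (section 5).
- The threshold is sharp. For every $\kappa>1$, unmodified AHMC with two step sizes is not ergodic on some target that meets all the other assumptions (section 5).

## 2. Hamiltonian Monte Carlo Sampling

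Let $\pi(dx)\propto e^{-U(x)}dx$ be a probability measure on $\mathbb R^d$. Throughout, $\nabla U$ is Lipschitz, $\|\cdot\|$ is the total variation distance, and $c,C$ are positive constants that may change from line to line.

On the half of the unit ball $B(x,1)$ where $(y-x)\cdot\nabla U(x)\le0$, we have $U(y)\le U(x)+C$. Hence

$$\pi(B(x,1))\ge ce^{-U(x)}.\tag{1}$$

In particular $U$ is bounded below, and we normalize it so that $U\ge1$.

A parameter is a triple $\gamma=(\epsilon,L,M)$ with $\epsilon>0$, $L\in\mathbb N^+$ and $M$ positive definite. It ranges over a compact set $\Gamma$. The kinetic energy is $K(p)=p^\top M^{-1}p/2$, and a leapfrog step sends $(x,p)$ to

$$y=x+\epsilon M^{-1}\big(p-\tfrac\epsilon2\nabla U(x)\big),\qquad p'=p-\tfrac\epsilon2\big(\nabla U(x)+\nabla U(y)\big).$$

Write $\Delta_\gamma(x,p)$ for the change in $U+K$ over this one step.

As in Wang et al. (2013), a transition draws $p\sim\mathcal N(0,M)$, takes a number of leapfrog steps uniform on $\{1,\dots,L\}$, and applies the Metropolis test. The resulting kernel $P_\gamma$ is $\pi$-reversible. With probability $1/L$ it is the Metropolis-adjusted Langevin algorithm (MALA). Like the original ergodicity proof, ours relies on this component.

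For the longer trajectories we need only one estimate. A proposal $y$ is accepted with probability at most $e^{(U(x)+K(p)-U(y))/2}$, and $\mathbb Ee^{K(p)/2}=2^{d/2}$. Therefore

$$P_\gamma e^{U/2}\le(1+2^{d/2})\,e^{U/2}.\tag{2}$$

## 3. Adaptive Hamiltonian Monte Carlo

An adaptive sampler starts from a fixed $(X_0,\gamma_0)$. At time $t\ge1$ it draws $X_t\sim P_{\gamma_{t-1}}(X_{t-1},\cdot)$ and then tosses an independent coin with success probability $q_t$. On failure, $\gamma_t=\gamma_{t-1}$. On success, $t$ is an *adaptation time*, and $\gamma_t\in\Gamma$ is chosen by an arbitrary measurable rule based on the past. The adaptation times divide the run into *epochs*.

AHMC is the following special case. The set $\Gamma$ is finite and $M=I$. Steps are grouped in rounds of $m$, with

$$q_{mi}=p_i=\max\{i-k+1,1\}^{-1/2}$$

and $q_t=0$ at other times. The reward of a round is the average of $|X_{t+1}-X_t|^2/\sqrt L$ over its steps. It estimates the normalized expected squared jumping distance (Pasarica & Gelman, 2010),

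$$f(\gamma)=L^{-1/2}\iint|y-x|^2\,\pi(dx)P_\gamma(x,dy).$$

The objective $f$ has a centered Gaussian prior with positive definite covariance matrix $\Sigma$. Rewards are treated as observations with noise variance $\sigma_\eta^2>0$. After round $i$, let $\mu$ and $\sigma^2$ be the posterior mean and variance, and let $r^*$ be the largest reward so far. The rule picks a maximizer of

$$I(\gamma)=\mu(\gamma)+\frac{r^*}{\alpha}\,p_i\,\beta_{i+1}^{1/2}\,\sigma(\gamma),$$

where $\alpha>0$ and $\beta_{i+1}\asymp\log(i+1)$. This is the acquisition function of Wang et al. (2013) multiplied by $r^*/\alpha$. Any convention may be used while $r^*=0$.

Let $n_\gamma(t)$ be the number of steps made with $\gamma$ before time $t$. Let $\bar r_\gamma(t)$ be their average reward, taken to be zero if there are none. With $\mathbf D=\operatorname{diag}(n_\gamma/m)$, Gaussian conditioning gives

$$(\sigma_\eta^2\Sigma^{-1}+\mathbf D)\mu=\mathbf D\bar r,\qquad \frac c{1+n_\gamma}\le\sigma^2(\gamma)\le\frac C{1+n_\gamma}.\tag{3}$$

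If $A$ is the set of parameters used so far, then $\mu=\Sigma_{\Gamma A}(\Sigma_{AA}+\sigma_\eta^2\mathbf D_A^{-1})^{-1}\bar r_A$, so $|\mu|\le C|\bar r|$. Substituting this in (3), we find at any adaptation time $t\ge2$ with $n_\gamma\ge1$ that

$$|\mu(\gamma)-\bar r_\gamma|\le\frac{C|\bar r|}{n_\gamma},\qquad 0\le I(\gamma)-\mu(\gamma)\le Cr^*\sqrt{\frac{\log t}{t\,n_\gamma}}.\tag{4}$$

## 4. Analysis of Convergence

The proof follows the potential energy from one epoch to the next. A change of parameter can raise it only logarithmically, while mixing within an epoch lowers it. We use two definitions, of which the second is a case of the inequality of Röckner and Wang (2001).

**Definition 1 (Stable first step).** The first step is stable if $\Delta_\gamma(x,p)\le C(1+|p|^2)$ for all $x$, $p$ and $\gamma\in\Gamma$.

**Definition 2 (Weak Poincaré inequality).** For $\kappa\ge0$, the target satisfies $\mathrm{WPI}(\kappa)$ if, for all $u\ge1$ and all bounded Lipschitz $g$,

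$$\operatorname{Var}_\pi g\le Cu^\kappa\int|\nabla g|^2d\pi+e^{-u}(\operatorname{osc}g)^2.$$

The case $\kappa=0$ is the Poincaré inequality.

**Proposition 3.** *Suppose that the first step is stable, that $\pi$ satisfies $\mathrm{WPI}(\kappa)$, and that $q_t\le Ct^{-a}$, where $0<a<1$ and $\kappa<a/(1-a)$. Then, for every adaptation rule and initial state,*

$$\|\mathcal L(X_n)-\pi\|\le Cn^{-a}.$$

*For every measurable $h$ of polynomial growth, almost surely,*

$$\frac1n\sum_{t<n}h(X_t)-\pi(h)=O\big(n^{-\min\{a,1/2\}}(\log n)^C\big).$$

*In particular, AHMC, for which $a=1/2$, is ergodic whenever $\kappa<1$.*

We first prove three lemmas under these assumptions. Only the third uses the relation between $\kappa$ and $a$.

**Lemma 4.** *We have $|x|\le CU(x)^{1+\kappa/2}$, and $\pi(U>v)\le Cv^Ce^{-v}$ for $v\ge1$.*

*Proof.* Put $T(r)=\pi(|x|>r)$ and suppose $T(r)\le1/2$. Apply Definition 2 to the radial function that rises linearly from $0$ at radius $r$ to $1$ at radius $r+\ell$. Its variance is at least $T(r+\ell)/2$. With $\ell=Cu^{\kappa/2}$ we obtain $T(r+\ell)\le T(r)/e+2e^{-u}$. Iterating $\lceil u\rceil$ times gives

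$$T(Cu^{1+\kappa/2})\le5e^{-u}.$$

Comparison with (1), for $u=U(x)+C$, proves the first claim. Splitting $\{U>v\}$ at radius $Cv^{1+\kappa/2}$ proves the second. ∎

**Lemma 5.** *For all $\gamma\in\Gamma$, $x\in\mathbb R^d$, integers $t\ge b\ge1$, reals $w\ge U(x)+Cb$ and Borel sets $A$,*

$$|P_\gamma^t(x,A)-\pi(A)|\le2e^{-cb}+\pi(A)^{1/2}\big(e^{U(x)+Cb-ct/w^\kappa}+2e^{-w}\big)^{1/2}.\tag{5}$$

*Consequently,*

$$\|P_\gamma^t(x,\cdot)-\pi\|\le\rho_t(x):=\min\big\{1,\;C\exp\big(U(x)/2-ct^{1/(1+\kappa)}\big)\big\}.\tag{6}$$

*Proof.* Write $P=P_\gamma$, and let $\mathsf S\le P$ be the sub-kernel of accepted one-step proposals. Their proposal mean $\mathsf m(x)=x-\frac{\epsilon^2}2M^{-1}\nabla U(x)$ is Lipschitz, uniformly in $\gamma$. We have

$$c\,\mathbf 1\{|y-\mathsf m(x)|\le1\}\,dy\le\mathsf S(x,dy)\le Ce^{U(x)}\pi(dy).\tag{7}$$

The lower bound follows from Definition 1. The upper bound follows from the Metropolis formula, because the proposal density is bounded.

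*Decay of the variance.* Let $\chi$ be a smooth probability density supported in the unit ball. For bounded $\varphi$, put $g(x)=\int\varphi(y)\chi(y-\mathsf m(x))\,dy$. Subtract the constant $P\varphi(x)$ from $\varphi$ and use (7) and Cauchy–Schwarz. This gives, almost everywhere,

$$|g-P\varphi|^2+|\nabla g|^2\le C\big(P\varphi^2-(P\varphi)^2\big).$$

Integrating, and applying Definition 2 to $g$, yields

$$\operatorname{Var}_\pi P\varphi\le Cu^\kappa(\operatorname{Var}_\pi\varphi-\operatorname{Var}_\pi P\varphi)+2e^{-u}(\operatorname{osc}\varphi)^2.$$

Since $P$ does not increase oscillation, iteration gives

$$\operatorname{Var}_\pi P^t\varphi\le e^{-ct/u^\kappa}\operatorname{Var}_\pi\varphi+2e^{-u}(\operatorname{osc}\varphi)^2.\tag{8}$$

*A bounded density.* Expand

$$P^b=\sum_{s<b}(P-\mathsf S)^s\,\mathsf S\,P^{b-s-1}+(P-\mathsf S)^b.$$

Starting from $x$, discard the last term. Discard also the paths on which $U>U(x)+C'b$ when $\mathsf S$ is first applied. By (7) and (2), the discarded mass is at most $2e^{-cb}$ if $C'$ is large. By (7) and invariance, what remains has a density $\varphi\le e^{U(x)+Cb}\le e^w$ with respect to $\pi$.

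By reversibility, this density becomes $P^{t-b}\varphi$ at time $t$. Also $\operatorname{Var}_\pi\varphi\le e^{U(x)+Cb}$. Now (8) with $u=3w$ and Cauchy–Schwarz give (5).

For (6) we may assume $t$ is large. Take $w=c't^{1/(1+\kappa)}$, with $c'$ so small that $ct/w^\kappa\ge2w$, and take $b=\lfloor w/(2C)\rfloor$. If $U(x)\le w/2$, use (5). Otherwise (6) is trivial for small enough $c$. ∎

**Lemma 6.** *For $n\ge2$, $\;\mathbb P\big(U(X_n)>C\log^2n\big)\le Cn^{-2}$.*

*Proof.* Let $n$ be large, $b=\lceil C\log n\rceil$ and $w=n^{1-a}\log^2n$. Let $N_s$ be the number of epochs meeting $[s,n)$. We have $\sum_{s<t\le n}q_t\le C(n-s)n^{-a}$. By Chernoff's bound, with probability at least $1-n^{-2}$,

$$N_s\le C\big((n-s)n^{-a}+\log n\big)\quad\text{for all }s<n.\tag{9}$$

Condition on coins satisfying (9), and cut the last epoch at time $n$.

Consider an epoch of length $t$ that starts at a point $x$ with $U(x)+Cb\le w$. With conditional probability at least $1-Cn^{-3}$, its endpoint $y$ satisfies

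$$U(y)\le\big(U(x)-ct/w^\kappa\big)_++C'b.\tag{10}$$

For $t<b$ this follows from (2). For $t\ge b$, apply (5) to $A=\{U>v\}$, where $v\le2n$ is the right side of (10). By Lemma 4, the square of the second term in (5) is at most $Cn^Ce^{(C-C')b}$, which is below $n^{-6}$ for large $C'$.

As long as (10) has held, the potential at epoch boundaries is at most $U(X_0)+C'bN_0=o(w)$, so the estimate applies to the next epoch too. Thus (10) holds in every epoch with probability at least $1-Cn^{-2}$. Unrolling the recursion gives

$$U(X_n)\le U(X_0)+C'b+\max_{s<n}\big(C'bN_s-c(n-s)/w^\kappa\big)_+.$$

Since $(1-a)\kappa<a$, we have $bn^{-a}=o(w^{-\kappa})$. By (9), the maximum is $O(\log^2n)$. ∎

*Proof of Proposition 3.* Put $d_n=\|\mathcal L(X_n)-\pi\|$ and $\ell=\lceil(\log n)^{3+3\kappa}\rceil$. Lemma 6 gives $\mathbb E\rho_\ell(X_{n-\ell})\le Cn^{-2}$. Decompose according to the last adaptation time $n-t$ in $(n-\ell,n]$, if there is one. The coins from time $n-t$ onwards are independent of $X_{n-t}$, so

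$$d_n\le\sum_{t<\ell}q_{n-t}\,\mathbb E\rho_t(X_{n-t})+Cn^{-2}.$$

Using $\rho_t\le1$ gives $d_n\le C\ell n^{-a}$. Next use $\mathbb E\rho_t(X_{n-t})\le\pi(\rho_t)+d_{n-t}$, noting that $\sum_t\pi(\rho_t)<\infty$ by Lemma 4. This gives $d_n\le Cn^{-a}(1+\ell^2n^{-a})\le Cn^{-a}$.

For the averages we use the martingale decomposition of Andrieu and Moulines (2006). Let $|\varphi(x,y)|\le C(U(x)+U(y))^C$, and put

$$\bar\varphi_\gamma(x)=\int\varphi(x,y)P_\gamma(x,dy),\qquad g_\gamma=\sum_{t\ge0}\big(P_\gamma^t\bar\varphi_\gamma-\pi(\bar\varphi_\gamma)\big).$$

By (2), $P_\gamma^tU^j\le C_j(U+t)^j$ for each $j$. By Cauchy–Schwarz, the $t$-th term of $g_\gamma$ is at most $C(U+t)^C\rho_t^{1/2}$ in absolute value. Hence $|g_\gamma|\le CU^C$, and

$$\varphi(X_t,X_{t+1})-\pi(\bar\varphi_{\gamma_t})=Y_t+g_{\gamma_t}(X_t)-g_{\gamma_t}(X_{t+1}),\tag{11}$$

where $Y_t$ is a martingale difference with conditional variance at most $CU(X_t)^C$.

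By Lemma 6 and Borel–Cantelli, $U(X_t)=O(\log^2t)$ almost surely. The last two terms of (11) telescope within each epoch. A square-integrable martingale with predictable variation $v_n$ is almost surely $O(1+\sqrt{v_n}\log(2+v_n))$. Thus, for any fixed measurable $\Gamma'\subseteq\Gamma$, almost surely

$$\sum_{t<n,\ \gamma_t\in\Gamma'}\big(\varphi(X_t,X_{t+1})-\pi(\bar\varphi_{\gamma_t})\big)=O\big((\log n)^C(\sqrt{n'}+e')\big),\tag{12}$$

where $n'$ and $e'$ count the steps and epochs in the sum.

Take $\Gamma'=\Gamma$ and $\varphi(x,y)=h(x)$, which Lemma 4 permits. By (9), $e'=O(n^{1-a})$ almost surely, and the claim follows. ∎

For the Bayesian optimization rule we can say more.

**Proposition 7.** *Suppose that the first step is stable and that $\mathrm{WPI}(\kappa)$ holds with $\kappa<1$. Almost surely, all parameters that AHMC selects infinitely often have the same value of $f$.*

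*If $f$ is injective on $\Gamma$, then $\gamma_t$ eventually equals a random $\gamma_\infty$, and the strong law holds for every $h\in L^1(\pi)$. For $h$ of polynomial growth,*

$$n^{-1/2}\sum_{t<n}\big(h(X_t)-\pi(h)\big)\ \Rightarrow\ \sum_{\gamma\in\Gamma}\mathbb P(\gamma_\infty=\gamma)\,\mathcal N\big(0,v_\gamma(h)\big),$$

*where $v_\gamma(h)$ is the asymptotic variance under $P_\gamma$.*

*Proof.* Fix $\gamma$. Let $T_j$ and $\ell_j$ be the starting time and length of its $j$-th epoch, when that epoch exists. Then $T_j\ge j-1$. For $j\ge2$, the conditional probability of $\{\ell_j\le l\}$ given the past at $T_j$ is at most $ClT_j^{-1/2}$.

This has two almost sure consequences on the event that $\gamma$ is selected infinitely often. First, by the strong law for bounded martingale differences, the indices with $\ell_j\le j^{1/4}$ have density zero. Second, by Borel–Cantelli, for all large $j$ either $T_j\le j^8$ or $\ell_j\ge T_j^{1/4}$. At the end $n$ of the $j$-th epoch we therefore have, for large $j$,

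$$n_\gamma\ge cj^{5/4},\qquad n\le2n_\gamma^8.$$

Apply (12) with $\Gamma'=\{\gamma\}$ and $\varphi(x,y)=|x-y|^2$. It follows that $\bar r_\gamma\to f(\gamma)$ along the adaptation times.

The average rewards of parameters selected finitely often are eventually constant. Moreover, $r^*$ is eventually positive by (7), and it is $O((\log t)^C)$ by Lemmas 4 and 6. So (4) gives $I(\gamma)\to f(\gamma)$ for each parameter selected infinitely often. Each of these maximizes $I$ infinitely often, so their limits agree.

If $f$ is injective, the sampler coincides with its version frozen at time $T$ on an event whose probability tends to one as $T\to\infty$. By (6), each $P_\gamma$ is positive Harris. It therefore obeys the strong law on $L^1(\pi)$ from every starting point (Meyn & Tweedie, 1993, Chapter 17). It obeys the central limit theorem by (11) and the martingale central limit theorem. Apply these results to the frozen sampler, conditionally on its state at $T$, and let $T\to\infty$. ∎

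A trade-off between the speeds of adaptation and mixing appears already in Fort et al. (2011). Weak Poincaré inequalities for Markov kernels are developed by Andrieu et al. (2022), and their transfer from diffusions to chains is studied in arXiv:2612.42881. We claim no novelty for that transfer. The new step is the use of (2) and (5) to control the potential across changes of parameter.

The central limit theorem of Chimisov et al. (2018) assumes that the parameters converge and that the epoch lengths grow faster than linearly. In AHMC they grow linearly on average, and Proposition 7 proves the convergence.

## 5. Results

We verify the assumptions for two families of targets, and then show that the condition on $\kappa$ is sharp.

### 5.1. Log-Concave Targets

Let $U$ be convex. Then $\pi$ satisfies a Poincaré inequality (Bobkov, 1999), so $\kappa=0$. A linear change of variables reduces to $M=I$. Let $\Lambda_M$ be the Lipschitz constant of the gradient in these variables.

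With $G=\nabla U(y)-\nabla U(x)$, direct expansion gives

$$\Delta_\gamma(x,p)=\big[U(y)-U(x)-(y-x)\cdot\nabla U(y)\big]+\tfrac\epsilon2\,p\cdot G+\tfrac{\epsilon^2}8|G|^2.$$

The bracket is at most $-|G|^2/(2\Lambda_M)$ (Nesterov, 2004, Theorem 2.1.5). Maximizing over $G$ shows that the first step is stable whenever

$$\sup_{\Gamma}\epsilon^2\Lambda_M<4.$$

This is the usual stability limit of the leapfrog integrator, and it does not involve $L$. For Bayesian logistic regression with design matrix $\mathbf X$, prior variance $\sigma_0^2$ and $M=I$, one may take $\Lambda_I=\sigma_0^{-2}+\|\mathbf X\|_{\rm op}^2/4$.

### 5.2. Stretched-Exponential Targets

If $\nabla U$ is bounded, then $|\Delta_\gamma(x,p)|\le C(1+|p|)$, so the first step is stable for every compact $\Gamma$. Consider

$$U(x)=(1+|x|^2)^{\nu/2}+W(x),\qquad0<\nu\le1,$$

where $W$ is bounded and has a bounded Lipschitz gradient. For $W=0$ the target satisfies $\mathrm{WPI}(2/\nu-2)$ (Cattiaux et al., 2010). A bounded $W$ changes only the constant.

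AHMC is therefore ergodic for $\nu>2/3$. Every $\nu>0$ is covered once the schedule exponent satisfies $a>2(1-\nu)/(2-\nu)$. These targets may have infinitely many modes, and the drift $-\nabla U$ need not point inwards at infinity.

### 5.3. A Multimodal Target on Which AHMC Escapes

**Proposition 8.** *Let $\kappa>1$, $d=1$, $L=1$ and $\epsilon\in\{1,2\}$. There is a smooth potential, with all derivatives bounded, whose target satisfies $\mathrm{WPI}(\kappa)$ and for which AHMC has*

$$\mathbb P(X_n\to+\infty)>0.$$

*This holds for every initial state and every choice of $m,k,\alpha,\sigma_\eta$ and $\Sigma$. In particular, $\liminf_n\|\mathcal L(X_n)-\pi\|>0$.*

The potential is a rising sequence of wells of two alternating types. In a well of type $s$, step size $s$ earns the higher reward, and it is also more likely to leave the well to the right than to the left. Pursuing the reward then moves the sampler to the right.

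This mechanism is a ratchet, as in Parrondo's games (Harmer & Abbott, 1999). Łatuszyński et al. (2013) obtained a transient adaptive Gibbs sampler by designing the adaptation rule. Here the rule is given, and only the target can be designed.

Let $\phi_\epsilon$ be the $\mathcal N(0,\epsilon^2)$ density. Off the diagonal, $e^{-U(x)}dx\,P_\epsilon(x,dy)$ has the symmetric density

$$\mathcal C_\epsilon(x,y)=\min\Big\{e^{-U(x)}\phi_\epsilon\big(y-x+\tfrac{\epsilon^2}2U'(x)\big),\ e^{-U(y)}\phi_\epsilon\big(x-y+\tfrac{\epsilon^2}2U'(y)\big)\Big\}.$$

We use three facts about MALA for a potential with bounded derivative.

- **(F1)** The proposal density is at most $Ce^{-(y-x)^2/16}$.
- **(F2)** For each $z$, the density of accepted moves is bounded away from zero on $\{|y-x|\le z\}$.
- **(F3)** A proposal within one interval on which the potential is affine is always accepted.

#### The wells

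**Lemma 9.** *There are smooth $W_1,W_2$, equal to $|x|$ for $|x|\ge6$, with the following property. If $R^s_\epsilon$ is the objective value of step size $\epsilon$ for the target $\pi_s=Z_s^{-1}e^{-W_s}$, then*

$$R:=R^1_1=R^2_2>\max\{R^1_2,R^2_1\}.$$

*Proof.* Let $W_0$ be smooth, zero on $[-5,5]$ and equal to $|x|$ for $|x|\ge6$. Let $S\subset(-5,5)$ be a finite union of closed intervals. Choose a smooth $\psi_S:\mathbb R\to[0,1]$, supported in $[-5,5]$, that equals $1$ exactly on $S$.

Consider the potential $W_0-H\psi_S$ as $H\to\infty$. Its derivative vanishes on $S$. Its normalized density tends to $\mathbf 1_S/|S|$ and is bounded by $Ce^{-|x|}$. By dominated convergence in the formula for $\mathcal C_\epsilon$, the objective tends to

$$R_\epsilon(S)=|S|^{-1}\int_S\int_S(x-y)^2\phi_\epsilon(x-y)\,dx\,dy.$$

For $S=[0,\eta]\cup[3,3+\eta]$ we have $R_\epsilon(S)\sim9\eta\,\phi_\epsilon(3)$ as $\eta\to0$, and $\phi_2(3)>\phi_1(3)$. Taking $\eta$ small and then $H$ large gives a potential $W_2$ with $R^2_1<R^2_2<R_1([0,1])$.

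Choose $v_0>0$ with $R_1([0,v_0])<R^2_2$. For $v\in[v_0,1]$, use $S=[0,v]$ and $\psi_S(x)=\psi_{[0,1]}(x/v)$. The convergence above is uniform in $v$, since the same argument applies along any convergent sequence of values of $v$. As $\phi_1>\phi_2$ on $[-1,1]$, step size $1$ has the larger objective for all these $v$ once $H$ is large. The intermediate value theorem then gives a $v$ for which its objective equals $R^2_2$. This defines $W_1$. ∎

#### The potential

Put $\tau=1/(1+\kappa)<1/2$. Fix $\delta>0$ with $10\delta<\min\{\tau,\frac12-\tau\}$, and put $\theta=1-\delta/(1-\tau)$.

Let $B_1$ be smooth and equal to $-|x|$ for $|x|\ge1$. Put $B_2(x)=B_1(x)+H\psi(x/w)$, where $\psi$ is smooth, positive on $(-1,1)$ and zero elsewhere. The constants $w\ge1$ and $H$ are chosen in Lemma 11.

Let $s(j)=1$ for odd $j$ and $s(j)=2$ for even $j$. For $j\ge j_0$, with $j_0$ large and chosen last, define barrier heights $o_j$, barrier positions $z_j$ and well centers $\xi_j$ by $\xi_{j_0}=0$ and

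$$o_j=j+\kappa\log j+w^2\mathbf 1\{j\text{ odd}\},\qquad z_j=\xi_j+o_j-j,\qquad\xi_{j+1}=z_j+o_j-j-1.$$

With $z_{j_0-1}=-\infty$, set

$$U(x)=\begin{cases}j+W_{s(j)}(x-\xi_j),&z_{j-1}+w\le x\le z_j-w,\\ o_j+B_{s(j)}(x-z_j),&\xi_j+6\le x\le\xi_{j+1}-6.\end{cases}$$

The two formulas agree on their overlaps, which are flanks of slope $\pm1$. So $U$ is smooth with bounded derivatives. Write $J(x)=j$ when $z_{j-1}\le x<z_j$.

To check $\mathrm{WPI}(\kappa)$ we use the inequality of Muckenhoupt (1972). For a positive density $\varrho$ on $[x_0,x_1)$,

$$\int(g-g(x_0))^2\varrho\le4\sup_x\Big(\int_x^{x_1}\varrho\int_{x_0}^x\varrho^{-1}\Big)\int(g')^2\varrho.$$

For $x\in[\xi_j,\xi_{j+1}]$ we have $\pi([x,\infty))\le Ce^{-j}$ and $\int_0^xe^U\le Ce^jj^\kappa$. The corresponding product on the negative half-line is bounded. Hence

$$\operatorname{Var}_\pi g\le\int(g-g(0))^2d\pi\le Cj^\kappa\int(g')^2d\pi+Ce^{-j}(\operatorname{osc}g)^2$$

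for every $j\ge j_0$. Taking $j=\lceil u+C\rceil$ gives $\mathrm{WPI}(\kappa)$.

#### Crossing the barriers

Let $O_j=(\xi_j+D,\xi_{j+1}-D)$, where $D\ge8$ is a constant. Let $h_{j,\epsilon}$ be $0$ to the left of $O_j$ and $1$ to its right. On $O_j$, let it be the probability that the chain $P_\epsilon$ first leaves $O_j$ on the right. Put

$$u_j(x)=e^{-\theta(|x-z_j|-w)_+},\qquad V=\sum_jj^{\theta\kappa}u_j.$$

**Lemma 10.** *If $D$ is large, there is $\lambda<1$ such that, for both step sizes,*

$$|h_{j,\epsilon}-\mathbf 1_{[z_j,\infty)}|\le u_j,\qquad P_\epsilon V\le\lambda V+C.$$

*Proof.* Let $x\in O_j$ with $x<z_j-w$. The proposal is $Y\sim\mathcal N(x-\epsilon^2/2,\epsilon^2)$. If $Y>\xi_j+6$, the next state is at most $Y$ by (F3). Otherwise it is at most $x$. Thus, for large $D$,

$$\int e^{\theta(y-x)}P_\epsilon(x,dy)\le e^{-\theta(1-\theta)/2}+\mathbb P(Y-x\le6-D)\le\lambda<1.\tag{13}$$

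It follows that $\min\{1,e^{\theta(x-z_j+w)}\}$ is superharmonic on $O_j$. By optional stopping it dominates $h_{j,\epsilon}$. The mirror argument bounds $1-h_{j,\epsilon}$, which proves the first claim.

By (13) and its mirror image, $P_\epsilon u_j\le\lambda u_j$ on both flanks inside $O_j$. By (F2), the same holds on $[z_j-w,z_j+w]$ after increasing $\lambda<1$. Outside $O_j$, (F1) gives

$$j^{\theta\kappa}P_\epsilon u_j(x)\le Cj^{\theta\kappa}u_j(x)\le Ce^{-\theta\operatorname{dist}(x,O_j)}.\tag{14}$$

Summing over $j$ proves the second claim. ∎

We measure crossing rates by capacities, as in the theory of metastability (Bovier & den Hollander, 2015). Define

$$\operatorname{cap}_\epsilon(j)=\tfrac12\iint\big(h_{j,\epsilon}(x)-h_{j,\epsilon}(y)\big)^2\,\mathcal C_\epsilon(x,y)\,dx\,dy,\qquad e_{j,\epsilon}=P_\epsilon h_{j,\epsilon}-h_{j,\epsilon}.$$

The function $e_{j,\epsilon}$ vanishes on $O_j$. Hence $h_{j,\epsilon}$ minimizes this quadratic form among functions with the same values outside $O_j$. Reversibility gives $\int e_{j,\epsilon}e^{-U}=0$ and $\operatorname{cap}_\epsilon(j)=-\int h_{j,\epsilon}e_{j,\epsilon}e^{-U}$, so

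$$\int_{-\infty}^{\xi_j+D}e_{j,\epsilon}\,e^{-U}=\operatorname{cap}_\epsilon(j)=-\int_{\xi_{j+1}-D}^\infty e_{j,\epsilon}\,e^{-U}.\tag{15}$$

**Lemma 11.** *One can choose $w$ and $H$ so that, for large $j$,*

$$\operatorname{cap}_\epsilon(j)\asymp e^{-j}j^{-\kappa},\qquad\operatorname{cap}_{s(j)}(j)\ge2\operatorname{cap}_{s(j)}(j-1).$$

*Proof.* We show that, for suitable $H=H(w)$ and all large $j$,

$$e^{o_j}\operatorname{cap}_\epsilon(j)=\begin{cases}e^{O(1)},&j\text{ odd},\\ e^{-2w^2/\epsilon^2+O(w)},&j\text{ even},\end{cases}\tag{16}$$

where the implied constants do not depend on $w$ or $H$. Move the origin to $z_j$, multiply $\mathcal C_\epsilon$ by $e^{o_j}$, and suppose first that $j$ is even.

For the upper bound use the test function $\mathbf 1_{[0,\infty)}$, which leads to an integral over pairs $x<0\le y$. By (F1), pairs with $y-x\ge\frac\kappa2\log j$ contribute $o(1)$ as $j\to\infty$. For the remaining pairs the potential is $B_2$. Those with $x\le-w$ and $y\ge w$ satisfy $\mathcal C_\epsilon\le e^{|x|}\phi_\epsilon(y-x)$, so they contribute at most $e^{-2w^2/\epsilon^2+O(w)}$. Those with a point in $(-w,w)$ contribute at most $\int_{-w}^we^{-B_2}$. We choose $H$ to make this integral less than $e^{-2w^2}$.

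For the lower bound take the unit intervals $\pm[w+i,w+i+1]$, $i\ge0$, up to the first one on each side that lies outside $O_j$. They all lie on the flanks, since $D\ge8$. Between the two central intervals, $\mathcal C_\epsilon\ge e^{-2w^2/\epsilon^2-O(w)}$. Between the intervals $i$ and $i+1$ on either side, $\mathcal C_\epsilon\ge e^{i-O(1)}$. The averages of $h_{j,\epsilon}$ over these intervals run from $0$ to $1$. By Jensen and Cauchy–Schwarz, the capacity is at least the inverse of the sum of the reciprocals of these bounds.

For odd $j$, the same arguments apply to $B_1$ with $w$ replaced by $1$. This proves (16).

The ratio $\operatorname{cap}_{s(j)}(j)/\operatorname{cap}_{s(j)}(j-1)$ is therefore $e^{w^2+O(w)}$ for odd $j$ and $e^{w^2/2+O(w)}$ for even $j$. Take $w$ large. ∎

#### Averaging over the wells

We record the progress of the sampler with

$$\Phi^s=\sum_{j:\,s(j)=s}j^\kappa\,\mathbf 1_{[z_j,\infty)},\qquad\Phi=\Phi^1+\Phi^2.$$

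Then $\Phi\sim J^{1+\kappa}/(1+\kappa)$ as $J\to\infty$, and $|\Phi^1-\Phi^2|\le J^\kappa$. The mean speed of $\Phi^s$ in well $j$ will be

$$v^s(j,\epsilon)=\frac{e^j}{Z_{s(j)}}\times\begin{cases}j^\kappa\operatorname{cap}_\epsilon(j),&s(j)=s,\\-(j-1)^\kappa\operatorname{cap}_\epsilon(j-1),&s(j)\ne s.\end{cases}$$

By Lemma 11, there are constants $0<c_1\le C_1$ such that, for large $j$,

$$v^s\le C_1\mathbf 1\{s(j)=s\},\qquad|v^1+v^2|\le C_1,\qquad v^1+v^2\ge c_1\ \text{ if }\epsilon=s(j).\tag{17}$$

Write $J_t=J(X_t)$, and let $\epsilon_t$ be the step size used to draw $X_{t+1}$.

**Lemma 12.** *Condition on a history up to time $N$ for which $X_N$ is within a fixed distance of a well center and $\Phi(X_N)=(c_1+o(1))N$. Let $\zeta$ be the first $t\ge N$ with $\Phi(X_t)\notin[c_1t/2,2C_1t]$. Under any adaptation rule with the AHMC schedule, the following hold with probability tending to one as $N\to\infty$.*

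*(a) For every $t\ge N$, we have $|X_{t+1}-X_t|\le\log t$, and $(t,t+t^{1/2+\delta}]$ contains an adaptation time.*

*(b) For every finite $n\in[N,\zeta]$, the index $J_t$ changes at most $n^{1/2-2\delta}$ times in $[N,n]$.*

*(c) For the same $n$ and each $\epsilon$,*

$$\Big|\sum_{t=N}^{n-1}\mathbf 1\{\epsilon_t=\epsilon\}\big((X_{t+1}-X_t)^2-R_\epsilon^{s(J_t)}\big)\Big|\le n^{1/2+\delta}.$$

*(d) For the same $n$ and each $s$,*

$$\Big|\Phi^s(X_n)-\Phi^s(X_N)-\sum_{t=N}^{n-1}v^s(J_t,\epsilon_t)\Big|\le n^{1-\delta}.$$

*Proof.* Part (a) follows from (F1), the independence of the coins and a union bound.

For the other parts, work on a block $n\le t<\min\{2n,\zeta\}$ with $n=2^iN$. On this block $J_t\asymp n^\tau$. Say that a sum over the block has *size* $b$ if its largest absolute partial sum, multiplied by the indicator of (a), has expectation at most $Cb(\log n)^C$.

We show that the quantities in (b), (c) and (d) have sizes $n^{\tau+\delta}$, $n^{1/2}$ and $n^{1-4\delta}$. This suffices: apply Markov's inequality at the levels $n^{1/2-3\delta}$, $n^{1/2+\delta/2}$ and $n^{1-2\delta}$, and sum over the blocks.

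*Changes of well.* Put $\bar u_t=(u_{J_t-1}+u_{J_t})(X_t)$ for $t<\zeta$, and $\bar u_t=0$ otherwise. Lemma 10 gives $\mathbb EV(X_t)\le C$ for all $t\ge N$. Since $\theta\kappa\tau=1-\tau-\delta$,

$$\mathbb E\bar u_t\le Cn^{\tau-1+\delta}.\tag{18}$$

Call step $t$ *exceptional* if $X_t$ or its proposal lies outside $(z_{J_t-1}+w,\,z_{J_t}-w)$. By (F1), this has conditional probability at most $C\bar u_t$. Only exceptional steps change $J_t$, so (18) gives the size claimed for (b).

*A local ergodic estimate.* Let $\varphi_{j,\epsilon}$ be functions bounded by $1$. We claim that

$$\sum_t\big(\varphi_{J_t,\epsilon_t}(X_t-\xi_{J_t})-\pi_{s(J_t)}(\varphi_{J_t,\epsilon_t})\big)\quad\text{has size }n^{1/2}.\tag{19}$$

Let $\tilde P$ be MALA for a single well $W_s$. The computation (13) gives it a geometric drift function $e^{\theta|x|}$, and compact sets are small by (F2). By Theorem 15.0.1 of Meyn and Tweedie (1993),

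$$\|\tilde P^t(x,\cdot)-\pi_s\|\le\min\{1,Ce^{\theta|x|-ct}\}.$$

Summing over $t$, the Poisson equation for $\varphi_{j,\epsilon}$ has a solution with $|g_{j,\epsilon}(x)|\le C(1+|x|)$.

Put $G_t(x)=g_{J_t,\epsilon_t}(x-\xi_{J_t})$, and let $\tilde P_t$ be the corresponding single-well kernel translated to $\xi_{J_t}$. The summand in (19) equals

$$\big[G_t(X_t)-G_t(X_{t+1})\big]+\big[G_t(X_{t+1})-P_{\epsilon_t}G_t(X_t)\big]+(P_{\epsilon_t}-\tilde P_t)G_t(X_t).$$

The first term telescopes on each run where $(J_t,\epsilon_t)$ is constant, leaving $O(\log n)$ on the event (a). The expected number of runs is $O(n^{1/2})$. The second term is a martingale difference of variance $O(\log^2n)$, to which Doob's inequality applies. The third is $O(\bar u_t\log n)$ by (F1), because the two kernels can be coupled to agree on non-exceptional steps. This proves (19).

*Rewards.* Take $\varphi_{j,\epsilon}(x)=\int(y-x)^2\tilde P(x,dy)$ for the given step size, and zero for the other. This function is bounded and has mean $R_\epsilon^{s(j)}$. It differs from the realized squared jump by a martingale difference of bounded variance plus $O(\bar u_t)$. So (19) gives the size claimed for (c).

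*Progress.* Fix $s$ and put

$$F_\epsilon=\sum_{l:\,s(l)=s}l^\kappa h_{l,\epsilon},\qquad\varphi_{j,\epsilon}(x-\xi_j)=(P_\epsilon F_\epsilon-F_\epsilon)(x)\,\mathbf 1\{J(x)=j\}.$$

Outside $O_l$, Lemma 10 and (F1) give $|e_{l,\epsilon}|\le Cu_l$. By (14), therefore, $|\varphi_{j,\epsilon}|\le Cj^{(1-\theta)\kappa}\le Cn^\delta$.

By (F1) we also have $|e_{l,\epsilon}(x)|\le Ce^{-\operatorname{dist}(x,O_l)^2/16}$. In computing $\pi_{s(j)}(\varphi_{j,\epsilon})$ we may thus keep only $l\in\{j-1,j\}$ and $|x-\xi_j|\le\frac\kappa2\log j$, at a cost smaller than every power of $1/j$. The same restriction on $x$ may be made in the two integrals of (15) that adjoin well $j$, after multiplying them by $e^j$. On this range $U(x)=j+W_{s(j)}(x-\xi_j)$. Hence

$$\pi_{s(j)}(\varphi_{j,\epsilon})=v^s(j,\epsilon)+O(1/n).$$

By (19), the sum of $(P_{\epsilon_t}F_{\epsilon_t}-F_{\epsilon_t})(X_t)-v^s(J_t,\epsilon_t)$ has size $n^{1/2+\delta}$.

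It remains to compare $\sum_t(P_{\epsilon_t}F_{\epsilon_t}-F_{\epsilon_t})(X_t)$ with the increment of $\Phi^s$. Both $u_l(y)$ and the indicator that $z_l$ lies between $x$ and $y$ are at most $u_l(x)e^{\theta|y-x|}$. Moreover, $u_l(x)$ decays geometrically as $l$ moves away from $\{J(x)-1,J(x)\}$. So Lemma 10 gives

$$|F_\epsilon(y)-\Phi^s(X_t)|\le Cn^{1-\tau}\,\bar u_t\,e^{\theta|y-X_t|}.\tag{20}$$

By (18), (20) and $\bar u_t\le2$, the martingale $\sum_t\big(F_{\epsilon_t}(X_{t+1})-P_{\epsilon_t}F_{\epsilon_t}(X_t)\big)$ has variance $O(n^{2-\tau+\delta})$. It therefore has size $n^{1-4\delta}$.

The sum $\sum_t\big(F_{\epsilon_t}(X_{t+1})-F_{\epsilon_t}(X_t)\big)$ telescopes to the increment of $\Phi^s$, up to two kinds of error. Each endpoint contributes $O(n^{1-\tau})$ on the event (a). Each adaptation time $t$ contributes $O(n^{1-\tau}\bar u_t)$. The coin at time $t$ is independent of $\bar u_t$, so the latter errors have total expectation $O(n^{1/2+\delta})$. This gives the size claimed for (d). ∎

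#### Proof of Proposition 8

Let $N$ be a large multiple of $2m$. Below, $o(1)$ refers to $N\to\infty$, uniformly over later times.

*Step 1: reaching a suitable history.* Let $j$ be the largest index with $\Phi(\xi_j)\le c_1N$. Then $\Phi(\xi_j)=(c_1+o(1))N$ and $\xi_j=O(N^\tau\log N)$. Consider the event that:

- the only adaptation time in $(mk,N]$ is $N/2$;
- the first $mk$ squared jumps lie in $[\sqrt N,2\sqrt N]$;
- the other squared jumps up to time $N$ lie within $1/N$ of $R$;
- $|X_N-\xi_j|\le3\sqrt R$.

The last requirement is met if every jump after time $mk$ points towards $\xi_j$, since the distance to be covered is $o(N)$. By (F2), and because $0<p_i<1$ for $i>k$, the event has positive probability. We condition on a history in it.

Let $\epsilon$ be the step size used between times $mk$ and $N/2$, and let $\epsilon'$ be the other. At time $N/2$ we have $r^*\asymp\sqrt N$. By (4), both $\mu(\epsilon)$ and $I(\epsilon)$ equal $R+o(1)$.

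Since $n_{\epsilon'}\le mk$ and rewards are nonnegative, (3) gives $\mu(\epsilon')\ge-C$ and $\sigma(\epsilon')\ge c$. Hence $I(\epsilon')\ge c\sqrt{\log N}-C$, and AHMC switches to $\epsilon'$. At time $N$, therefore,

$$n_1,n_2=N/2+O(1),\qquad\bar r_1,\bar r_2=R+o(1),\qquad r^*\le2\sqrt N.$$

From now on we work on the event of Lemma 12, which has positive conditional probability. Put $c_2=c_1/(4C_1)$. Let $\zeta'$ be the smaller of $\zeta$ and the first $t\ge N$ with $\min_\epsilon n_\epsilon(t)<c_2t$. We show that $\zeta'=\infty$.

*Step 2: both average rewards stay high.* By Lemma 12(c), the average rewards are bounded on $[N,\zeta']$. By Lemma 12(a), $r^*\le2\sqrt t$ at each time $t\ge N$. At adaptation times in $[N,\zeta']$, (4) thus gives

$$|I(\epsilon)-\bar r_\epsilon|\le Ct^{-1/2+\delta}.\tag{21}$$

Put $\underline r(t)=\min\{\bar r_1(t),\bar r_2(t),R\}$. Take $[t_0,t_1]\subseteq[n,2n]\cap[N,\zeta']$ such that $J_t$ is constant, of type $s$, for $t_0\le t<t_1$. Since $R^s_s=R$, Lemma 12(c) gives

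$$\bar r_s(t)\ge\underline r(t_0)-Cn^{-1/2+\delta},\qquad t_0\le t\le t_1.\tag{22}$$

Suppose the other step size $s'$ is used in $[t_0,t_1)$. Let $t'$ be the later of $t_0$ and the start of its last epoch beginning before $t_1$. If $t'>t_0$, then $s'$ was selected at $t'$, so (21) and (22) give

$$\bar r_{s'}(t')\ge\underline r(t_0)-Cn^{-1/2+\delta}.$$

If $t'=t_0$, this inequality is trivial. By Lemma 12(a), $s'$ is used at most $Cn^{1/2+\delta}$ more times before $t_1$. As rewards are nonnegative, its average falls by at most a further $Cn^{-1/2+\delta}$. If $s'$ is not used, its average does not change. In all cases,

$$\underline r(t_1)\ge\underline r(t_0)-Cn^{-1/2+\delta}.$$

By Lemma 12(b), the part of a dyadic block $[n,2n]$ before $\zeta'$ splits into at most $Cn^{1/2-2\delta}$ such intervals. The total loss over all blocks is $O(N^{-\delta})$. Hence $\underline r\ge R-o(1)$ on $[N,\zeta']$.

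*Step 3: high rewards force escape.* Fix a finite $n\in[N,\zeta']$. Let $b_n$ count the times $t\in[N,n)$ with $\epsilon_t\ne s(J_t)$. Step 2 gives the first inequality below. Step 1 and Lemmas 9 and 12(c) give the second:

$$(R-o(1))\,n\le\sum_{t<n}(X_{t+1}-X_t)^2\le(R+o(1))\,n-c\,b_n.$$

Therefore $b_n=o(1)\,n$. By (17) and Lemma 12(d),

$$(c_1-o(1))\,n\le\Phi(X_n)\le(C_1+o(1))\,n.\tag{23}$$

Since $|\Phi^1-\Phi^2|\le J^\kappa$, each $\Phi^s$ has increased by at least $c_1(n-N)/2-o(1)\,n$ since time $N$. By (17) and Lemma 12(d) again, the sampler has spent at least $2c_2(n-N)-o(1)\,n$ of these steps in wells of type $s$. All but $b_n$ of them used step size $s$. As $2c_2\le1/2$,

$$n_s(n)\ge N/2+2c_2(n-N)-o(1)\,n\ge(2c_2-o(1))\,n.\tag{24}$$

For large $N$, (23) and (24) exclude $n=\zeta'$. Hence $\zeta'=\infty$, and (23) gives $X_n\to+\infty$. ∎

## 6. Discussion and Conclusion

For targets with a Lipschitz gradient and a stable first step, $\kappa=1$ is the threshold at which ergodicity of AHMC ceases to be guaranteed. Below it, the compact state space and finite parameter set of Wang et al. (2013) can both be dropped, whatever the tuning rule. Above it, their own rule can fail.

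In the example, adaptation diminishes, and each of the two kernels converges at a stretched-exponential rate by (6). The right tail of the target decays like $\exp(-\Theta(x/\log x))$, faster than any stretched exponential, so the failure comes from the barriers between its modes. Proposition 3 also supplies a remedy: for any finite $\kappa$, replace the exponent $1/2$ in the schedule by some $a\in(\kappa/(1+\kappa),1)$.

We have not settled the boundary case $\kappa=1$, nor whether adaptation stops when two parameters have equal objective values. Our results also do not cover non-Lipschitz gradients, unstable step sizes, or the position-dependent metrics of Riemann manifold HMC.

## References

Andrieu, C., Lee, A., Power, S., and Wang, A. Q. Comparison of Markov chains via weak Poincaré inequalities with application to pseudo-marginal MCMC. *Ann. Statist.*, 50, 2022.

Andrieu, C. and Moulines, É. On the ergodicity properties of some adaptive MCMC algorithms. *Ann. Appl. Probab.*, 16, 2006.

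arXiv:2612.42881. A direct approach to transferring Poincaré inequalities from diffusions to Markov chains.

Atchadé, Y. and Fort, G. Limit theorems for some adaptive MCMC algorithms with subgeometric kernels. *Bernoulli*, 16, 2010. Part II, *Bernoulli*, 18, 2012.

Bobkov, S. G. Isoperimetric and analytic inequalities for log-concave probability measures. *Ann. Probab.*, 27, 1999.

Bovier, A. and den Hollander, F. *Metastability: A Potential-Theoretic Approach*. Springer, 2015.

Brofos, J. A., Roy, V., and Lederman, R. R. Geometric ergodicity in modified variations of Riemannian manifold and Lagrangian Monte Carlo. arXiv:2301.01409, 2023.

Brown, A. and Rosenthal, J. S. Upper and lower bounds on the subgeometric convergence of adaptive Markov chain Monte Carlo. arXiv:2411.17084, 2024.

Cattiaux, P., Gozlan, N., Guillin, A., and Roberto, C. Functional inequalities for heavy tailed distributions and application to isoperimetry. *Electron. J. Probab.*, 15, 2010.

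Chimisov, C., Łatuszyński, K., and Roberts, G. O. Air Markov chain Monte Carlo. arXiv:1801.09309, 2018.

Chotard, A. Ergodicity of an adaptive MCMC sampler under a probability bound. arXiv:2602.06568, 2026.

Craiu, R. V., Gray, L., Łatuszyński, K., Madras, N., Roberts, G. O., and Rosenthal, J. S. Stability of adversarial Markov chains, with an application to adaptive MCMC algorithms. *Ann. Appl. Probab.*, 25, 2015.

Duane, S., Kennedy, A. D., Pendleton, B. J., and Roweth, D. Hybrid Monte Carlo. *Phys. Lett. B*, 195, 1987.

Durmus, A., Moulines, É., and Saksman, E. Irreducibility and geometric ergodicity of Hamiltonian Monte Carlo. *Ann. Statist.*, 48, 2020.

Fort, G., Moulines, É., and Priouret, P. Convergence of adaptive and interacting Markov chain Monte Carlo algorithms. *Ann. Statist.*, 39, 2011.

Harmer, G. P. and Abbott, D. Losing strategies can win by Parrondo's paradox. *Nature*, 402, 1999.

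Hofstadler, J. and Rudolf, D. Error bounds for simultaneous Wasserstein contractive adaptive increasingly rare MCMC. arXiv:2606.30018, 2026.

Łatuszyński, K., Roberts, G. O., and Rosenthal, J. S. Adaptive Gibbs samplers and related MCMC methods. *Ann. Appl. Probab.*, 23, 2013.

Livingstone, S., Betancourt, M., Byrne, S., and Girolami, M. On the geometric ergodicity of Hamiltonian Monte Carlo. *Bernoulli*, 25, 2019.

Meyn, S. P. and Tweedie, R. L. *Markov Chains and Stochastic Stability*. Springer, 1993.

Muckenhoupt, B. Hardy's inequality with weights. *Studia Math.*, 44, 1972.

Nesterov, Y. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

Pasarica, C. and Gelman, A. Adaptively scaling the Metropolis algorithm using expected squared jumped distance. *Statist. Sinica*, 20, 2010.

Röckner, M. and Wang, F.-Y. Weak Poincaré inequalities and $L^2$-convergence rates of Markov semigroups. *J. Funct. Anal.*, 185, 2001.

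Wang, Z., Mohamed, S., and de Freitas, N. Adaptive Hamiltonian and Riemann manifold Monte Carlo samplers. In *ICML*, 2013. arXiv:1302.6182.
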